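\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\df}{\mathrm{df}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\begin{document}

\title{Sharp worst-case rates for stopping the Expectation Maximization algorithm by predictive risk estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine how much can be lost by stopping the Expectation Maximization (EM) algorithm for Poisson data at the minimum of PAUKL, the asymptotically unbiased risk estimator of Massa and Benvenuto.
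We fix the background and the size of the problem, let every detector expect of the order of $n$ counts, and take the worst case over objects and over positive forward matrices with unit column sums.
The discrepancy principle then has bounded Kullback-Leibler predictive risk.
We prove that the global minimizer of PAUKL has risk of exact order $n^{1/3}$, and that its first local minimizer has risk of exact order $n/\log^2 n$.
The lower bounds require at least five and six detectors respectively, a large fixed number of pixels, and matrices that depend on $n$.
The same rates hold for the estimator PUKLA, which is exactly unbiased up to a constant, so removing the bias does not help.
The main tool is a sharp bound of order $\sqrt{k}$ on the Jacobian of the $k$-th EM prediction, uniform in the matrix and valid while $k$ times the minimal discrepancy is at most $n$.
\end{abstract}

\section{Introduction}

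The Expectation Maximization (EM) algorithm, also called the Richardson-Lucy algorithm, is a standard reconstruction method for linear inverse problems with Poisson data \cite{vsk}.
It is regularized by early stopping, and so it needs a rule that selects the number of iterations.
Massa and Benvenuto \cite{mb} proposed to minimize PAUKL, a Poisson analogue of Stein's Unbiased Risk Estimator (SURE) \cite{stein} for the Kullback-Leibler (KL) loss.
They proved that, for a fixed matrix and a fixed iteration, its bias is $O(n^{-1/2})$ when all the mean counts are of order $n$.
In their experiments PAUKL selects nearly the same iterate as Deledalle's estimator PUKLA \cite{deledalle}, and usually a better one than the Poisson discrepancy principle \cite{bertero}.
The natural strengthening of their theorem would be an oracle inequality, stating that the selected iterate has almost the risk of the best one.

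Results of this kind are known for Gaussian data, for ordered linear smoothers \cite{kneip} and for spectral regularization methods \cite{lw}.
The optimism caused by minimizing SURE is studied in \cite{tr}, and \cite{lucka} documents occasional severe under-regularization in ill-posed problems.
For nonlinear methods, Bellec and Zhang \cite{bz} obtain an oracle inequality over finite families with a common Lipschitz constant.
For EM, a recursion for the Jacobian has long been available \cite{barrett}, but the derivative bounds of \cite{mb} depend on the matrix and on the iteration in an unspecified way.
A closely related method, entropic mirror descent, can amplify perturbations of its initial point exponentially in high dimension or near the boundary \cite{vssk}.
We are not aware of earlier bounds, upper or lower, on the worst-case risk of the iterate selected by PAUKL.

In this work, we find the order of that risk for problems of fixed, sufficiently large size, the worst case being taken over objects and normalized positive matrices.
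The best iterate has bounded risk, whereas the global minimizer of PAUKL has worst-case risk of order $n^{1/3}$.
Hence $n^{1/3}$ is the smallest possible remainder in an oracle inequality that is uniform in the matrix.
For the rule that stops as soon as the estimator increases, which is the form written out in section 5.2 of \cite{mb}, the order is $n/\log^2n$.
In both cases the algorithm stops too early, although the forward model is correct.

The exponent $1/3$ has a simple origin.
After $k$ steps the discrepancy is within $O(n/k)$ of its minimum.
We show that, in the relevant range of $k$, the divergence term of PAUKL is $O(\sqrt k)$, and that it can be negative and of this size.
The two terms balance at $k=n^{2/3}$.
Our examples contain a pixel that becomes exponentially small and reappears much later.
Such delays are familiar from the saddle-to-saddle dynamics of diagonal linear networks \cite{berthier,pf}, where they come from a vanishing initialization.
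Here EM produces the delay itself, starting from the usual constant image.

Section 2 fixes the setting and section 3 states the results on the risk.
Section 4 gives the bound on the Jacobian.
In section 5 we construct the examples, and section 6 contains our conclusions.
All proofs are in the Appendix.

\section{Mathematical formulation}

We fix the number $M$ of detectors, the number $N$ of pixels, a background $b\in\R^M_{++}$ and a constant $B>1$.
For an integer $n$, let $\mathcal M_n$ be the set of pairs $(H,x^\ast)\in\R_{++}^{M\times N}\times\R^N_+$ such that
\begin{equation}
H^T\one=\one, \qquad \lambda:=Hx^\ast+b\in[n/B,Bn]^M .
\end{equation}
Thus $\lambda$ tends to infinity in a fixed cone, as in \cite{mb}.
The data $Y$ have independent Poisson components with mean $\lambda$.
With operations on vectors understood component-wise, the EM iterates and their predictions are
\begin{equation}
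R_0=\one,\qquad R_{k+1}(y)=R_k(y)\,H^T\frac{y}{\hat\lambda_k(y)},\qquad \hat\lambda_k(y)=HR_k(y)+b .
\end{equation}
Let $\KL(u,v)=\sum_i (u_i\log(u_i/v_i)+v_i-u_i)$.
The loss, the discrepancy and the minimal discrepancy are
\[
L_k=\KL(\lambda,\hat\lambda_k(y)),\qquad d_k=\KL(y,\hat\lambda_k(y)),\qquad d_\infty=\min_{x\ge0}\KL(y,Hx+b).
\]
The PAUKL estimator of the predictive risk $\mathbb E(L_k)$ is
\begin{equation}\label{paukl}
P_k=d_k+\df_k-\frac M2,\qquad \df_k=\sum_{i=1}^M y_i\,\partial_i\log\hat\lambda_k(y)_i .
\end{equation}
Up to a term independent of $k$, PUKLA is obtained by using instead
\begin{equation}\label{pukla}
\df_k=\sum_{i:\,y_i\ge1} y_i\int_0^1(\partial_i\log\hat\lambda_k)(y-te_i)_i\,dt ,
\end{equation}
where $e_i$ is the $i$-th canonical vector.
It estimates the difference between the risks of any two iterates without bias \cite{deledalle}.
All our statements hold for both \eqref{paukl} and \eqref{pukla}, computed exactly.

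\begin{defn}[Stopping rules]
Fix any integer $K_{\max}\ge n$.
The index $\hat k_{\min}$ is any minimizer of $P_k$ over $1\le k\le K_{\max}$.
The index $\hat k_{\rm first}$ is the first $k\ge1$ with $P_{k+1}>P_k$, and $\hat k_{\rm DP}$ is the first $k\ge1$ with $d_k<M/2$; both are capped at $K_{\max}$.
The worst-case risk of a rule $\hat k$ is
\[
\mathcal R_n(\hat k)=\sup_{(H,x^\ast)\in\mathcal M_n}\mathbb E(L_{\hat k}).
\]
\end{defn}

Throughout, $n$ is sufficiently large.
The positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.
They depend on $M,N,B,b$ and, in the examples, on the fixed parameters of the construction.
They never depend on $n$, $K_{\max}$ or the iteration, and in the upper bounds they do not depend on $(H,x^\ast)$.

\section{Worst-case predictive risk of the stopping rules}

We first record the benchmark.

\begin{prop}\label{bench}
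The deterministic choice $k=n$ and the discrepancy principle satisfy $\mathcal R_n(n)\le C$ and $\mathcal R_n(\hat k_{\rm DP})\le C$.
\end{prop}

Our main result is the following.

\begin{thm}[Global minimum]\label{global}
For all $M$ and $N$ we have $\mathcal R_n(\hat k_{\min})\le Cn^{1/3}$.
For every $M\ge5$ there is $N_0(M)$ such that, if $N\ge N_0(M)$, then
\[
\mathcal R_n(\hat k_{\min})\asymp n^{1/3}.
\]
More precisely, there are problems in $\mathcal M_n$ for which $L_{\hat k_{\min}}\ge cn^{1/3}$ and $P_{\hat k_{\min}}\le-cn^{1/3}$ with probability tending to one.
\end{thm}

For these dimensions, consider an oracle inequality
\[
\mathbb E(L_{\hat k_{\min}})\le C\min_{k\le K_{\max}}\mathbb E(L_k)+\Delta_n\qquad\text{on }\mathcal M_n .
\]
By the two results above, it holds with $\Delta_n$ of order $n^{1/3}$ and fails if $\Delta_n=o(n^{1/3})$, whatever the constant $C$.
Stopping at the first increase is much worse.

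\begin{thm}[First local minimum]\label{first}
For all $M$ and $N$ we have $\mathcal R_n(\hat k_{\rm first})\le Cn/\log^2n$.
If $M\ge6$ and $N\ge N_0(M)$, then
\[
\mathcal R_n(\hat k_{\rm first})\asymp\frac n{\log^2n}.
\]
\end{thm}

In both lower bounds all the entries of $H$ lie in $[1/(2M),3/(2M)]$.
The matrices depend on $n$, so there is no conflict with the theorem of \cite{mb}.

\section{Sensitivity of the EM iterates to the data}\label{sec:sens}

It is convenient to divide by $n$. We set
\[
p=\frac yn,\quad \beta=\frac bn,\quad x_k=\frac{R_k(y)}n,\quad q_k=Hx_k+\beta,\quad r_k=\frac p{q_k}-\one,\quad a_k=H^Tr_k ,
\]
so that $x_{k+1}=x_k(\one+a_k)$. We also write
\[
F(x)=\KL(p,Hx+\beta),\qquad F_k=F(x_k)=\frac{d_k}n,\qquad E_k=\sum_jx_{k,j}a_{k,j}^2 .
\]
The next lemma follows from the classical entropy inequalities for EM \cite{ct,vsk}.
We include a proof to cover the background.

\begin{lemma}\label{basic}
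Let $(H,x^\ast)\in\mathcal M_n$ and $\lambda/2\le y\le2\lambda$, and let $\hat x\ge0$ be any minimizer of $F$. For all $k\ge1$:
\begin{enumerate}
\item the entries of $q_k$ and $\one+a_k$ lie in $[c,C]$, $|x_k|\le C$, $F_k\asymp|r_k|^2$ and $E_k\le C(F_k-F_{k+1})$;
\item $\sum_{s\ge1}(F_s-F(\hat x))\le C$, and hence $d_k\le d_\infty+Cn/k$;
\item $\hat x_j|\log x_{k,j}|\le C$ and $x_{t,j}|\log x_{k,j}|\le C$ for all $j$ and all $t\ge k$.
\end{enumerate}
\end{lemma}

A prime will denote the derivative with respect to $p$ in a fixed unit direction $\xi$.
Thus $q_k'=\nabla\hat\lambda_k(y)\xi$.
We put $v_k=x_k'/x_k$ and $V_k=\sum_jx_{k,j}v_{k,j}^2$.

\begin{thm}[Square-root bound]\label{sens}
Let $(H,x^\ast)\in\mathcal M_n$ and $\lambda/2\le y\le2\lambda$. If $k\ge1$ and $k\,d_\infty\le n$, then
\begin{equation}\label{jac}
\|\nabla\hat\lambda_k(y)\|\le C\Big(1+k\sqrt{F_{\lceil k/4\rceil}}\Big),\qquad\text{and in particular}\qquad\|\nabla\hat\lambda_k(y)\|\le C\sqrt k .
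\end{equation}
Moreover,
\begin{equation}\label{aux}
|v_k|+\Big|\sum_{s=1}^{k-1}r_s'\Big|\le Ck,\qquad \sum_{s=1}^kV_s\le Ck^2,\qquad \sum_{s=1}^k|r_s'|^2\le Ck^{3/2}.
\end{equation}
\end{thm}

No condition number enters these bounds.
The order $\sqrt k$ is attained: Proposition \ref{spike} gives problems of fixed size with $d_\infty=0$ and $\df_k\le-c\sqrt k$, for arbitrarily large $k$.

The difficulty in the proof is that $\log x_k$ does not move within the range of $H^T$, as it would for a mirror descent.
The deviation is of second order in $a_k$, but ill-conditioning can amplify it.
We control it by an energy that ignores the pixels below an adaptive threshold, together with a discrete Gagliardo-Nirenberg inequality.

\section{Examples attaining the bounds}\label{sec:ex}

Both examples are built on a planar gradient flow whose velocity turns by more than a right angle.
We set $T=100$ and $\mathbf e_1=(1,0)$.

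\begin{lemma}\label{hook}
There is a finite list of vectors $\alpha_j\in\R^2$, with repetitions, having the following properties.
Let $\Psi_0(\vartheta)=\log\sum_je^{\alpha_j\cdot\vartheta}$ and
\[
\dot\vartheta=-\nabla\Psi_0(\vartheta),\qquad \dot{\mathcal J}_0=I-\nabla^2\Psi_0(\vartheta)\mathcal J_0,\qquad \vartheta(0)=0,\quad\mathcal J_0(0)=0 .
\]
\begin{enumerate}
\item $\mathcal J_0(T)_{11}<-1$.
\item For both $\zeta=\mathbf e_1$ and $\zeta=-\dot\vartheta(T)$ we have $\zeta\cdot\vartheta(T)>0$, and the function $\chi_\zeta(t)=\zeta\cdot(\vartheta(t)-t\vartheta(T)/T)$ is positive on $(0,T)$, with $\dot\chi_\zeta(0)>0>\dot\chi_\zeta(T)$.
\item $\vartheta_1(T)\mathbf e_1$ and $-\dot\vartheta(T)$ are interior points of the convex hull of the $\alpha_j$.
\end{enumerate}
\end{lemma}

Property (i) says that adding a small constant drift in the direction $\mathbf e_1$ \emph{decreases} the first coordinate at time $T$.
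This is the source of the negative divergence.

We now embed this flow in the EM algorithm.
Equip $\R^M$ with $\ip uv=M^{-1}u\cdot v$ and the associated norm, and let $\Pi$ be the projection onto $\one^\perp$.
For $l\in\{1,2\}$, identify $\one^\perp$ isometrically with $S\times\R^l$, where $S=\R^{M-1-l}$ has dimension at least $3$.
We regard $\R^2$ as the first two coordinates of $S$.
Given $\sigma\in(0,1]$, let $\alpha$ range over the list of all vectors $(\alpha_j,\pm\sigma,\dots,\pm\sigma)\in S$, and put
\[
\Psi(\theta)=\log\sum_\alpha e^{\ip\alpha\theta}=\Psi_0(\theta_1,\theta_2)+\sum_{i=3}^{\dim S}\log(2\cosh\sigma\theta_i),\qquad\theta\in\one^\perp .
\]

Let $\rho=\rho_n\to0$ with $1/n=O(\rho^3)$.
The matrix $H$ has the \emph{slow} columns $(\one+\rho\alpha)/M$ and $l$ \emph{fast} columns $(\one+f)/M$.
The fast vectors $f\in\one^\perp$ are linearly independent modulo $S$, and their entries in $\R^M$ are at most $1/2$ in modulus.
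We repeat one fast column until there are $N$ columns.
Identical columns evolve identically, and we merge them in the notation.
With $w_k=x_k/M$,
\[
q_k=\sum_\alpha w_{k,\alpha}(\one+\rho\alpha)+\sum_fw_{k,f}(\one+f)+\beta,\quad a_{k,\alpha}=\ip{\one+\rho\alpha}{r_k},\quad a_{k,f}=\ip{\one+f}{r_k}.
\]

Finally, take $z=\bar\alpha+\sum_fc_ff$, where $c_f>0$ and $\bar\alpha$ is interior to the convex hull of the $\alpha$ in $S$.
Every vector $\one+\rho z+o(\rho)$ is then a combination of the vectors $\one+\rho\alpha$ and $\one+f$, with slow weights in $[c,C]$ and fast weights $\rho(c_f+o(1))$.
We can therefore choose $x^\ast>0$ with $Hx^\ast=n(\one+\rho z)$, and $(H,x^\ast)\in\mathcal M_n$.
We consider data such that
\begin{equation}\label{data}
|y-\lambda|=O(n\rho^{5/4}).
\end{equation}
For the same reason these data have $d_\infty=0$, so Theorem \ref{sens} applies for every $k$.
By Lemma \ref{basic},
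\begin{equation}\label{allk}
\sum_{k\ge1}|r_k|^2\le C,\qquad |r_k|\le Ck^{-1/2},\qquad w_{k,\alpha}\ge c\quad\text{for all }k\ge1 .
\end{equation}

\begin{lemma}\label{limit}
Let $\Theta_k=\rho\sum_{s=1}^{k-1}\Pi r_s$ and fix $\Lambda>T$. Under \eqref{data}, uniformly for $2\le k\le\Lambda\rho^{-2}$,
\begin{gather}
w_{k,\alpha}=e^{\ip\alpha{\Theta_k}-\Psi(\Theta_k)}+O(k^{-1/2}),\quad w_{k,f}=O(k^{-1/2}),\quad\log w_{k,f}=\frac{\ip f{\Theta_k}}\rho+O(1),\label{weights}\\
r_k=\rho\big(z-\nabla\Psi(\Theta_k)\big)-\sum_fw_{k,f}f+O(1/k)+o(\rho).\label{resid}
\end{gather}
Let $\dot\theta=z-\nabla\Psi(\theta)$ with $\theta(0)=0$.
If $\ip f{\theta(t)}\le0$ on $[0,T]$ for every fast $f$, then $\Theta_k=\theta(\rho^2k)+o(1)$ for $k\le T\rho^{-2}$.
In a coordinate $i\ge3$ of $S$ in which all fast vectors vanish, this convergence holds up to $k=\Lambda\rho^{-2}$.
The conclusions are uniform when $z$ and the fast vectors range over a compact set of admissible choices.
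\end{lemma}

Below, $c_0\in(0,1]$ is a fixed factor that makes the entries of the fast vectors small enough.

\subsection{A negative spike}

For $M\ge5$ take $l=1$, $\sigma=1$, $\rho=c_1n^{-1/3}$ and
\begin{equation}\label{ex1}
f=c_0\big(-1,0,0,\dots,0,\tfrac1{10}\big),\qquad z=\big(0,0,\tfrac12,\dots,\tfrac12,\tfrac1{10}\vartheta_1(T)\big).
\end{equation}
This choice is admissible with $c_f=\vartheta_1(T)/c_0$, by Lemma \ref{hook}(iii).
Since $\ip f{\theta(t)}=-c_0\chi_{\mathbf e_1}(t)$, the fast pixel disappears and then returns near iteration $T\rho^{-2}$.

\begin{prop}\label{spike}
For the problem \eqref{ex1} and data satisfying \eqref{data}, the following hold with constants independent of $c_1$.
\begin{enumerate}
\item There is $k^\ast=(T+o(1))\rho^{-2}$ such that $\df_{k^\ast}\le-c/\rho$.
\item $|\df_k|\le C+C\rho^{-1}e^{-c\rho^2k}$ for all $k\ge1$.
\item For every $\Lambda$ there is $c_\Lambda>0$ such that $F_k\ge c_\Lambda\rho^2$ for $1\le k\le\Lambda\rho^{-2}$.
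\end{enumerate}
\end{prop}

\subsection{A plateau}

For $M\ge6$ take $l=2$ and $\rho=c_1/\log n$.
For $u\in S$ near $u_0=\dot\vartheta(T)$, put $\phi=(-\ip u{\vartheta(T)}/T)^{1/2}$.
In $S\times\R\times\R$, the two fast vectors and the drift are
\begin{equation}\label{ex2}
f=c_0(u,\phi,0),\qquad g=c_0(-\mathbf e_1,0,1),\qquad z=(0,\phi,\eta).
\end{equation}
We tune $u$ so that the return of the pixel $f$ brings the algorithm almost to rest, while the pixel $g$ is still missing.
The algorithm then fits only noise for a long time, and the estimator increases.

\begin{prop}\label{plateau}
There are constants $\sigma,\eta,c_1,\delta>0$, vectors $u=u_n$ and integers $k_3=O(\log^2n)$ such that, for the problem \eqref{ex2} and all data with $|y-\lambda|\le\delta\sqrt n$,
\[
P_{2k_3}>P_{k_3}\qquad\text{and}\qquad F_{2k_3}\ge c/\log^2n .
\]
\end{prop}

\section{Conclusions}

Unbiasedness at each iteration, whether asymptotic or exact, does not give the selected iterate a bounded risk uniformly in the forward matrix.
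For problems of fixed and sufficiently large size, the loss has order $n^{1/3}$ at the global minimum and $n/\log^2n$ at the first local minimum.
In this regime there is a simple safeguard.
The proof of Proposition \ref{bench} shows that any rule confined to the iterates with $d_k\le d_n+M$ has bounded risk.

Our examples are designed matrices, and the number $N_0(M)$ that we obtain is very large and not optimized.
The lower bounds say nothing about a single fixed matrix or about convolution operators, and so they are compatible with the good performance observed in \cite{mb}.
The dependence of the constants on the dimensions remains open, as does the effect of approximating the divergence by a Monte-Carlo method.

\appendix
\section*{Appendix}
\setcounter{section}{1}

We write $X_k=\diag(x_k)$.
Since $H^T\one=\one$, the Cauchy-Schwarz inequality gives, for all $e\in\R^M$ and $v\in\R^N$,
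\begin{equation}\label{cs}
\sum_jx_{k,j}(H^Te)_j^2\le\sum_iq_{k,i}e_i^2,\qquad \sum_i\frac{(HX_kv)_i^2}{q_{k,i}}\le\sum_jx_{k,j}v_j^2 .
\end{equation}
If $x^+$ is the EM update of $x$ and $q=Hx+\beta$, then
\begin{equation}\label{mass}
\|x^+\|_1=\|p\|_1-\beta\cdot(p/q).
\end{equation}

\begin{proof}[Proof of Lemma \ref{basic}]
Let $x>0$ and $\bar x\ge0$, with predictions $q,\bar q$ and updates $x^+=x\gamma$, $\bar x^+=\bar x\bar\gamma$. We claim that
\begin{equation}\label{entropy}
F(x)-F(x^+)\ge\KL(x^+,x),\qquad \KL(\bar x^+,x)-\KL(\bar x^+,x^+)\ge F(x)-F(\bar x).
\end{equation}
Jensen's inequality with weights $H_{ij}x_j/q_i$ and $\beta_i/q_i$ gives $\sum_ip_i\log(q_i^+/q_i)\ge\sum_jx_j^+\log\gamma_j$, which is the first claim.
With weights $H_{ij}p_i/(\bar q_i\bar\gamma_j)$ it gives
\[
\sum_j\bar x_j^+\log\frac{\gamma_j}{\bar\gamma_j}\ge\sum_ip_i\Big(1-\frac{\beta_i}{\bar q_i}\Big)\log\frac{\bar q_i}{q_i}\ge\sum_ip_i\log\frac{\bar q_i}{q_i}+\|x^+\|_1-\|\bar x^+\|_1,
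\]
where we used $\log t\le t-1$ and \eqref{mass}.
Adding $\sum_j\bar x_j^+\log\bar\gamma_j\ge\|\bar x^+\|_1-\|\bar x\|_1$ proves the second claim.

The row sums of $H$ are at least $c$, because $n/B\le\lambda_i\le(H\one)_iMBn+b_i$.
Thus the entries of $x_1=H^T(p/(H\one+b))$ and of $q_1$ lie in $[c,C]$.
Now $F_k\le F_1\le C$ keeps the entries of $q_k$ in $[c,C]$, and (i) follows from \eqref{mass} and \eqref{entropy}.

A minimizer $\hat x$ is a fixed point of the update, and $\KL(\hat x,x_1)\le C$.
Summing \eqref{entropy} with $\bar x=\hat x$ gives (ii) and $\KL(\hat x,x_k)\le C$.
Taking $\bar x=x_{t-1}$ gives $\KL(x_t,x_k)\le\KL(x_t,x_1)\le C$ for $k\le t$.
Every summand of $\KL$ is nonnegative, so (iii) follows.
\end{proof}

We prepare the proof of Theorem \ref{sens}.
Call $K$ the index in its statement.
Until the end of that proof, running indices are at most $K+2$, so that $\sum_kF_k\le C$ and $|r_k|+|a_k|\le Ck^{-1/2}$.
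Define
\[
\delta_k=|q_{k+1}-q_k|,\qquad \mu_k=\max_j\min(2x_{k,j},|a_{k,j}|),\qquad \frac1{\nu_k}=\min\Big\{k,\ \min_{1\le s\le k}\Big(k-s+\frac1{\mu_s}\Big)\Big\}.
\]
Then $|a_{k+1}-a_k|\le C\delta_k$, $\mu_k^3\le2E_k$, and
\begin{equation}\label{nu}
\nu_{k+1}=\max\Big(\frac{\nu_k}{1+\nu_k},\mu_{k+1}\Big),\qquad \max\Big(\frac1k,\mu_k\Big)\le\nu_k\le C\Big(\frac1k+\sqrt{F_{\lceil k/2\rceil}}\Big).
\end{equation}
In particular $\nu_k\le Ck^{-1/2}$.
We work with $k\ge k_0$, where $k_0$ is a large constant, so that $r_k$, $a_k$ and $\nu_k$ are small.
All derivatives are bounded during any fixed number of steps, so we may assume $K\ge2k_0$.
The truncated energy is
\[
Q_k(v)=\sum_j\omega_{k,j}v_j^2,\qquad \omega_{k,j}=(x_{k,j}/\nu_k-1)_+ .
\]

\begin{lemma}\label{trunc}
Let $v\in\R^N$, $\varphi\in\R^M$, $h=HX_kv$ and $e=\varphi-(\one+r)h/q_k$, where $r$ is $r_k$ or $r_{k+1}$.
Let $v^+=v+\Gamma H^Te$, where $\Gamma$ is $I$ or $\diag(\one+a_k)^{-1}$. Then
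\[
Q_{k+1}(v^+)\le Q_k(v)-c\frac{|h|^2}{\nu_k}+C\sum_jx_{k,j}v_j^2+C\frac{|\varphi|^2}{\nu_k}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ and put $V=\sum_jx_jv_j^2$.
If $|a_j|>\nu$, then $x_j\le\nu/2$, and $\omega_{k+1,j}=0$ by \eqref{nu}.
Otherwise $x_{k+1,j}/\nu_{k+1}\le(1+\nu)^2x_j/\nu$.
In both cases $\omega_{k+1,j}\le\omega_j+3x_j$.
As $|h|^2\le CV$, we get $Q_{k+1}(v^+)\le Q_k(v^+)+C(V+|\varphi|^2)$.

If $x_j>\nu$, then $|a_j|\le\nu$. Hence, for every $j$,
\[
|\nu\omega_j\Gamma_{jj}-x_j|\le C\min(x_j,\nu)\le C\sqrt{\nu x_j}.
\]
Expanding the square and using \eqref{cs}, we obtain
\[
\nu\big(Q_k(v^+)-Q_k(v)\big)\le2h\cdot e+C\sqrt{\nu V}\,|e|+\tfrac54\sum_iq_ie_i^2\le-c|h|^2+C\nu V+C|\varphi|^2 .
\]
For the last step, substitute $e$, note that $-2(1+r_i)+\frac54(1+r_i)^2\le-\frac12$, and apply Young's inequality.
\end{proof}

\begin{lemma}\label{cubic}
We have $\sum_{k=k_0}^Kk(\nu_k^3+\delta_k^{3/2})\le C$ and $\sum_{k=k_0}^K\delta_k\le C$.
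\end{lemma}

\begin{proof}
Since $q_{k+1}-q_k=HX_ka_k$, Lemma \ref{trunc} applies with $v=a_k$, $v^+=a_{k+1}$, $\varphi=0$, $r=r_{k+1}$ and $\Gamma=I$. It gives
\begin{equation}\label{Qa}
Q_{k+1}(a_{k+1})\le Q_k(a_k)-c\delta_k^2/\nu_k+CE_k .
\end{equation}
For each $j$, either $2x_{k,j}\le\mu_k$, in which case $2x_{k+1,j}\le\mu_k+2\sqrt{\nu_kE_k}$, or $|a_{k,j}|\le\mu_k$, in which case $|a_{k+1,j}|\le\mu_k+C\delta_k$.
Moreover, either $\mu_k\le\nu_k/2$ or $\nu_k^3\le16E_k$, so that $\mu_k\le\nu_k-\nu_k^2/2+2\sqrt{\nu_kE_k}$.
By \eqref{nu},
\[
\nu_{k+1}\le\nu_k-\nu_k^2/2+C\big(\sqrt{\nu_kE_k}+\delta_k\big).
\]
Squaring and using Young's inequality, we find $\nu_{k+1}^2\le\nu_k^2-\nu_k^3/2+C(E_k+\delta_k^2/\nu_k)$.

Combine this with \eqref{Qa} and Lemma \ref{basic}(i).
For suitable constants, $\Omega_k=C_1F_k+C_2Q_k(a_k)+\nu_k^2$ satisfies
\[
\Omega_k-\Omega_{k+1}\ge c(\nu_k^3+\delta_k^2/\nu_k).
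\]
The right-hand side also controls $\delta_k^{3/2}=(\delta_k^2/\nu_k)^{3/4}(\nu_k^3)^{1/4}$.
Now $Q_k(a_k)\le kE_k$ and $\sum kE_k\le C\sum F_k$, while $\sum\nu_k^2\le C$ by \eqref{nu}.
Thus $\sum\Omega_k\le C$, and summation by parts gives $\sum k(\Omega_k-\Omega_{k+1})\le C$.
This is the first bound.
The second follows from $\sum\delta_k\le(\sum k\delta_k^{3/2})^{2/3}(\sum k^{-2})^{1/3}$.
\end{proof}

\begin{lemma}\label{interp}
Let $m_{k,j}=\sup_{t\ge k}x_{t,j}$ and $\kappa_k=k\nu_k\sum_jm_{k,j}a_{k,j}^2$.
Then $\kappa_k\le C\nu_k$ and $\sum_{k=k_0}^K\kappa_k\le C$.
\end{lemma}

\begin{proof}
The first bound follows from $k|a_k|^2\le C$.
Fix $j$ and drop it from the notation.
By H\"older's inequality and Lemma \ref{cubic}, it suffices to bound $\Sigma=\sum_{k=k_0}^Kkm_k^{3/2}|a_k|^3$.
Put $\gamma_k=km_k^{3/2}a_k|a_k|$.
Since $\log x_{k+1}-\log x_k=\log(1+a_k)$,
\[
\Sigma\le2\sum_{k=k_0}^K\gamma_k(\log x_{k+1}-\log x_k).
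\]
We have $m_k\le m_{k-1}\le Cm_k$, so Lemma \ref{basic}(iii) gives $|\log x_k|\le C/m_{k-1}$.
We sum by parts. The boundary terms are bounded because $ka_k^2\le C$, and
\[
|\gamma_k-\gamma_{k-1}|\,|\log x_k|\le C\Big(a_k^2+ka_k^2\big(\sqrt{m_{k-1}}-\sqrt{m_k}\big)+k\sqrt{m_{k-1}}\,|a_{k-1}|\delta_{k-1}+k\delta_{k-1}^2\Big).
\]
The first and last terms have bounded sums, and so does the second, by telescoping.
By H\"older's inequality and Lemma \ref{cubic}, the third sums to at most $C\Sigma^{1/3}$.
Hence $\Sigma\le C+C\Sigma^{1/3}$, and $\Sigma\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sens}]
With $D_k=\diag(p/q_k^2)$, differentiation gives
\[
q_k'=HX_kv_k,\qquad r_k'=\xi/q_k-D_kq_k',\qquad v_{k+1}=v_k+\frac{H^Tr_k'}{\one+a_k}.
\]
Put $J_k=\sum_{s=k_0}^{k-1}r_s'$ and $W_k=v_k-H^TJ_k$. Then
\begin{equation}\label{W}
|W_{k+1,j}-W_{k,j}|\le C|a_{k,j}|\,|r_k'| .
\end{equation}
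We combine three energies.

1) Let $I_k=J_k\cdot D_k^{-1}J_k$.
We have $J_k\cdot q_k'=V_k-\sum_jx_{k,j}v_{k,j}W_{k,j}$, and $r_k'\cdot D_k^{-1}r_k'\le\frac43V_k+C$ by \eqref{cs}.
Also $D_{k+1}^{-1}\le(1+C\delta_k)D_k^{-1}$.
Expanding $J_{k+1}=J_k+r_k'$ and using $C|J_k|\le I_k/k+C'k$, we get
\[
I_{k+1}\le\Big(1+\frac1k+C\delta_k\Big)I_k-\frac12V_k+C\sum_jx_{k,j}W_{k,j}^2+Ck .
\]

2) Lemma \ref{trunc} with $\varphi=\xi/q_k$, together with $1/\nu_k\le k$, gives
\[
Q_{k+1}(v_{k+1})\le Q_k(v_k)-c|r_k'|^2/\nu_k+CV_k+Ck .
\]

3) Let $U_k=k\sum_jm_{k,j}W_{k,j}^2$, so that $\sum_jx_{k,j}W_{k,j}^2\le U_k/k$.
By \eqref{W} and the monotonicity of $m_{k,j}$, for every $\varepsilon>0$,
\[
U_{k+1}\le\Big(1+\frac1k\Big)\Big(\sqrt{U_k}+C\sqrt{\frac{\kappa_k}{\nu_k}}\,|r_k'|\Big)^2\le\Big(1+\frac1k+C_\varepsilon\kappa_k\Big)U_k+(\varepsilon+C\kappa_k)\frac{|r_k'|^2}{\nu_k}.
\]

The constants in these three inequalities do not depend on $k_0$.
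Set $\mathcal E_k=I_k+c_2Q_k(v_k)+C_3U_k$.
Choose $c_2$ small and $C_3$ large, then $\varepsilon$ small, and finally $k_0$ so large that $\kappa_k$ is small. This gives
\[
\mathcal E_{k+1}+c\Big(V_k+\frac{|r_k'|^2}{\nu_k}\Big)\le\Big(1+\frac3{2k}+C\delta_k+C\kappa_k\Big)\mathcal E_k+Ck .
\]
The sums of $\delta_k$ and $\kappa_k$ are bounded, so $\mathcal E_k\le C\sum_{s\le k}(k/s)^{3/2}s\le Ck^2$.
Summing the same inequality, we obtain
\begin{equation}\label{dissip}
|J_k|\le Ck,\qquad\sum_{s=k_0}^k\Big(V_s+\frac{|r_s'|^2}{\nu_s}\Big)\le Ck^2 .
\end{equation}
Since $\nu_s\le Cs^{-1/2}$, summation over dyadic blocks gives $\sum_{s\le k}|r_s'|^2\le Ck^{3/2}$.
By \eqref{W} and the Cauchy-Schwarz inequality, $|W_k|\le Ck^{3/4}$.
This proves \eqref{aux}.

For the pointwise bound put $h_k=D_k^{-1}r_k'=q_k\xi/p-q_k'$ and $A_k=HX_kH^T$.
Differentiating $q_{k+1}=q_k+A_kr_k$ gives
\begin{equation}\label{h}
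h_{k+1}=(I-A_kD_k)h_k-HX_k(a_kv_k)+(q_{k+1}-q_k)\xi/p .
\end{equation}
By \eqref{cs}, $0\le D_k^{1/2}A_kD_k^{1/2}\le\diag(\one+r_k)\le2I$.
Thus $I-A_kD_k$ does not expand the norm $|D_k^{1/2}h|$, and this norm changes by a factor at most $1+C\delta_k$ at each step.
Moreover $|HX_k(a_kv_k)|\le C\sqrt{E_kV_k}$.
Therefore, for $k_0\le s\le K$,
\[
|h_K|\le C\Big(1+|h_s|+\sum_{k=s}^{K-1}\sqrt{E_kV_k}\Big)\le C\big(1+|r_s'|+K\sqrt{F_s}\big).
\]
By \eqref{dissip} and \eqref{nu}, some $s\in[K/2,K]$ satisfies $|r_s'|^2\le CK\nu_s\le C(1+K\sqrt{F_{\lceil K/4\rceil}})$.
This proves \eqref{jac}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{bench} and of the upper bounds in Theorems \ref{global} and \ref{first}]
For all $y$ and $k\ge1$ we have $\hat\lambda_k\ge b$ and $\|\hat\lambda_k\|_1\le\|y\|_1+\|b\|_1$, so $L_k\le C(n\log n+\|y\|_1)$.
The event $|Y-\lambda|>n^{3/5}$ has probability at most $Ce^{-cn^{1/5}}$, and so it contributes $o(1)$ to the risk of any rule.
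Outside this event, Lemma \ref{basic} gives
\begin{equation}\label{loss}
L_k\asymp\frac{|\hat\lambda_k-\lambda|^2}n\le C\Big(d_k+\frac{|y-\lambda|^2}n\Big),\qquad d_k\le C\Big(\frac{|y-\lambda|^2}n+\frac nk\Big).
\end{equation}
As $\mathbb E|Y-\lambda|^2\le Cn$, Proposition \ref{bench} follows.

Let $K=\lceil n^{2/3}\rceil$.
At $y$ and at all points $y-te_i$ with $0\le t\le1$ we have $d_\infty\le Cn^{1/5}$.
By Theorem \ref{sens}, $|\df_k|\le C\sqrt k$ for $k\le K$, for both \eqref{paukl} and \eqref{pukla}.
If $\hat k_{\min}\ge K$, then $d_{\hat k_{\min}}\le d_K\le Cn^{1/3}$.
Otherwise $P_{\hat k_{\min}}\le P_K$ gives $d_{\hat k_{\min}}\le d_K+C\sqrt K\le Cn^{1/3}$.
With \eqref{loss}, this proves the upper bound in Theorem \ref{global}.

Now let $k=\hat k_{\rm first}$. We must show that $F_k\le C/\log^2n$, so suppose $F_k\ge1/\log^2n$.
Then $k\le C\log^2n<K_{\max}$.
The inequality $P_{k+1}>P_k$ gives $d_k-d_{k+1}\le C\log n$, whence $E_k\le Cn^{-1}\log n$.
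Since $\nabla F(x_k)=-a_k$, convexity gives
\[
\hat x\cdot a_k\ge F_k-F(\hat x)+x_k\cdot a_k\ge F_k-F(\hat x)-C\sqrt{E_k}\ge F_k/2 .
\]
So $\hat x_ja_{k,j}\ge cF_k$ for some $j$.
As $\hat x_j\le C$ and $|a_k|\le C\sqrt{F_k}$, we get $a_{k,j}\ge cF_k$ and $\hat x_j\ge c\sqrt{F_k}$.
Then $x_{k,j}\le E_k/a_{k,j}^2\le n^{-1/2}$, and Lemma \ref{basic}(iii) yields $\sqrt{F_k}\log n\le C$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{hook}]
Let $\gamma$ be the polygonal path from the origin with velocities
\[
s_1=(9,0)\ \text{ on }[0,98],\qquad s_2=(1,2)\ \text{ on }[98,99],\qquad s_3=(-\tfrac13,\tfrac13)\ \text{ on }[99,100].
\]
Choose affine functions $\ell_i$ with gradients $-s_i$ such that $\ell_1=\ell_2$ at $\gamma(98)$ and $\ell_2=\ell_3$ at $\gamma(99)$.
Along the three segments, $\ell_2-\ell_1$ has slopes $72,\,4,\,-10/3$, and $\ell_3-\ell_2$ has slopes $12,\,14/3,\,1/9$.
Hence $\ell_i$ is strictly the largest on the $i$-th segment, except at the two corners.
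Add four affine functions with gradients $(\pm2000,0)$ and $(0,\pm2000)$ that lie strictly below these three along $\gamma$.
After adding a common constant, all seven satisfy $\ell_i(0)\ge0$.
Then $-\dot\gamma\in\partial\Phi(\gamma)$ almost everywhere, where $\Phi=\max_i\ell_i$.

As $\varepsilon\to0$, the convex functions
\[
\Phi_\varepsilon(x)=\varepsilon\log\sum_{i=1}^7\lceil e^{\ell_i(0)/\varepsilon}\rceil e^{\nabla\ell_i\cdot x/\varepsilon}
\]
converge uniformly to $\Phi$.
Let $\gamma_\varepsilon$ be the gradient flow of $\Phi_\varepsilon$ from the origin.
By convexity, $\frac d{dt}|\gamma_\varepsilon-\gamma|^2\le4\|\Phi_\varepsilon-\Phi\|_\infty$, so $\gamma_\varepsilon\to\gamma$ uniformly.
It follows that $\dot\gamma_\varepsilon\to\dot\gamma$ boundedly, and locally uniformly on $[0,T]\setminus\{98,99\}$.

Take the list in which $\nabla\ell_i/\sqrt\varepsilon$ is repeated $\lceil e^{\ell_i(0)/\varepsilon}\rceil$ times.
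Then $\vartheta=\gamma_\varepsilon/\sqrt\varepsilon$ and $\nabla^2\Psi_0(\vartheta)=\nabla^2\Phi_\varepsilon(\gamma_\varepsilon)$.
Properties (ii) and (iii) are unaffected by this scaling and stable under the above convergence, so it suffices to check them for $\gamma$.
The slopes of $\mathbf e_1\cdot\gamma$ are $9,\,1,\,-1/3$, and those of $-s_3\cdot\gamma$ are $3,\,-1/3,\,-2/9$.
In each case the mean slope over $[0,T]$ is positive, smaller than the first slope and larger than the other two.
This gives (ii), and (iii) follows from $|\gamma(T)|<900$.

Finally, $\psi=\mathcal J_0s_1-t\dot\gamma_\varepsilon$ solves $\dot\psi=s_1-\dot\gamma_\varepsilon-\nabla^2\Psi_0(\vartheta)\psi$ with $\psi(0)=0$.
The Hessian is positive semidefinite, so
\[
|\psi(T)|\le\int_0^T|s_1-\dot\gamma_\varepsilon|\,dt\longrightarrow|s_1-s_2|+|s_1-s_3|<18 .
\]
Thus $9\mathcal J_0(T)_{11}\le-100/3+18<-9$ for small $\varepsilon$, which is (i).
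\end{proof}

\begin{proof}[Proof of Lemma \ref{limit}]
By \eqref{allk}, $|\Theta_k|\le C$ and $q_k=\one+O(k^{-1/2})$.
The last $l$ coordinates of this relation give $w_{k,f}=O(k^{-1/2})$, and then $\sum_\alpha w_{k,\alpha}=1+O(k^{-1/2})$.
At $k=1$ all weights lie in $[c,C]$, and the ratio of two slow weights is $1+O(\rho)$.
In step $k$, the quantities $\log(w_\alpha/w_{\tilde\alpha})$ and $\log(w_f/w_\alpha)$ increase by
\[
\rho\ip{\alpha-\tilde\alpha}{r_k}+O(\rho|r_k|^2)\qquad\text{and}\qquad\ip{f-\rho\alpha}{r_k}+O(|r_k|^2)
\]
respectively. Summing proves \eqref{weights}.
Next, $r_k=p-q_k+O(1/k)$, and $\ip\one{p-q_k}=O(1/n)$ by \eqref{mass}.
Inserting \eqref{weights} in $\Pi(p-q_k)$ proves \eqref{resid}.

The sequences $\Theta_k$ and $\rho\sum_{s<k}w_{s,f}$ have increments $O(\rho k^{-1/2})$.
Their linear interpolants in the variable $t=\rho^2k$ are therefore equicontinuous.
Take any sequence of data and convergent parameters with $n\to\infty$.
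By \eqref{resid}, every subsequential limit $(\Theta,\ell_f)$ satisfies
\[
\Theta(t)=\int_0^t\big(z-\nabla\Psi(\Theta)\big)\,ds-\sum_f\ell_f(t)f .
\]
Each $\ell_f$ is continuous and nondecreasing.
By \eqref{weights}, it is constant on intervals where $\ip f\Theta<0$.
If $\ip f\theta\le0$ on $[0,T]$, the usual monotonicity argument for reflected gradient flows gives there
\[
d|\Theta-\theta|^2\le-2\sum_f\ip f{\Theta-\theta}\,d\ell_f\le0,
\]
so $\Theta=\theta$.
A coordinate $i\ge3$ of $S$ in which all $f$ vanish solves $\dot\Theta_i=z_i-\sigma\tanh\sigma\Theta_i$ on $[0,\Lambda]$, as does $\theta_i$.
Since the sequence was arbitrary, the convergence is uniform.
\end{proof}

\begin{proof}[Proof of Proposition \ref{spike}]
1) \emph{Return of the fast pixel.}
By \eqref{resid}, for $\rho^{-5/4}\le k\le2T\rho^{-2}$,
\begin{equation}\label{af}
a_{k,f}=\rho\ip f{z-\nabla\Psi(\Theta_k)}-|f|^2w_{k,f}+o(\rho).
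\end{equation}
The function $\ip f\theta=-c_0\chi_{\mathbf e_1}$ is negative on $(0,T)$, with negative derivative at $0$ and positive derivative at $T$.
Also $|\Theta_{k+1}-\Theta_k|\le C\rho^2$ for $k\ge\rho^{-2}$.
Hence, for a small fixed $t_0$ and all small $\varepsilon>0$, Lemma \ref{limit} gives:
\begin{itemize}
\item $a_{k,f}\le-c\rho$ if $\rho^{-5/4}\le k\le t_0\rho^{-2}$;
\item $w_{k,f}\le e^{-c/\rho}$ if $t_0\le\rho^2k\le T-t_0$;
\item $a_{k,f}\ge c\rho$ if $|\rho^2k-T|\le t_0$ and $w_{k,f}\le\varepsilon\rho$.
\end{itemize}
Let $k^\ast$ be the first $k\ge(T-t_0)\rho^{-2}$ with $w_{k,f}>\varepsilon\rho$.
By \eqref{weights}, $\liminf\rho^2k^\ast\ge T$, and $\log w_{k,f}=o(1/\rho)$ at $k=\lfloor T\rho^{-2}\rfloor$.
The third property then gives $\rho^2k^\ast\to T$ and $w_{k^\ast,f}=(1+o(1))\varepsilon\rho$.

In the sum $\sum_{k\le k^\ast}kw_{k,f}$, the terms with $k\le\rho^{-5/4}$ contribute $O(\rho^{-15/8})$, by \eqref{weights}.
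The next range contributes $O(\rho^{-13/8})$, by geometric decay, and the middle range is negligible.
In the last range the weights grow geometrically and sum to at most $C\varepsilon$. Thus
\begin{equation}\label{small}
\rho^2\sum_{k\le k^\ast}kw_{k,f}\le C\varepsilon+o(1),\qquad w_{k^\ast,f}=(1+o(1))\varepsilon\rho .
\end{equation}
By \eqref{aux}, replacing $y$ with $y-te_i$, $0\le t\le1$, multiplies these weights by $1+O(\rho^{-2}/n)$.
So \eqref{small}, and with it the next step, holds at those points with the same $k^\ast$.

2) \emph{The Jacobian at $k^\ast$.}
Let $2\le k\le k^\ast$ and $G_k=\rho^2\sum_{s=1}^{k-1}\Pi r_s'$.
By \eqref{aux}, $|G_k|\le C$ and, summing over dyadic blocks, $\sum_{s\le k^\ast}s^{-1/2}|r_s'|=O(\rho^{-3/2})$.
In step $k$, the differences $v_\alpha-v_{\tilde\alpha}$ and $v_f-v_\alpha$ increase by
\[
\rho\ip{\alpha-\tilde\alpha}{r_k'}+O(\rho|r_k||r_k'|)\qquad\text{and}\qquad\ip{f-\rho\alpha}{r_k'}+O(|r_k||r_k'|).
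\]
Let $\bar v_k$ be the mean of the $v_{k,\alpha}$ with weights $w_{k,\alpha}$. Summing, we find
\[
\rho(v_{k,\alpha}-v_{k,\tilde\alpha})=\ip{\alpha-\tilde\alpha}{G_k}+o(1),\qquad\rho^2(v_{k,f}-\bar v_k)=\ip f{G_k}+o(1).
\]
Differentiating \eqref{mass} gives $\sum_jw_{k,j}v_{k,j}=O(1)$, whence $\bar v_k=O(1+w_{k,f}|v_{k,f}|)$.
The Hessian $\nabla^2\Psi(\theta)$ is the covariance of $\alpha$ under the weights $e^{\ip\alpha\theta-\Psi(\theta)}$.
So \eqref{weights} gives $\ip\one{q_k'}=O(1)$ and
\begin{equation}\label{qprime}
\Pi q_k'=\nabla^2\Psi(\Theta_k)G_k+w_{k,f}v_{k,f}\big(f+O(\rho)\big)+O(k^{-1/2})+o(1).
\end{equation}
Also $r_k'=\xi-q_k'+O(k^{-1/2}(1+|r_k'|))$.
Using $|v_k|\le Ck$ and \eqref{small}, we obtain
\[
G_k=\rho^2\sum_{s<k}\big(\Pi\xi-\nabla^2\Psi(\Theta_s)G_s\big)+O(\varepsilon)+o(1).
\]
By Gronwall's inequality, $G_{k^\ast}=\mathcal J(T)\Pi\xi+O(\varepsilon)+o(1)$, where $\dot{\mathcal J}=I-\nabla^2\Psi(\theta)\mathcal J$ on $\one^\perp$ and $\mathcal J(0)=0$.
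As $\bar v_{k^\ast}=O(1/\rho)$, equation \eqref{qprime} becomes
\[
q_{k^\ast}'=\frac\varepsilon\rho\Big(\ip f{\mathcal J(T)\Pi\xi}f+O(\varepsilon)+o(1)\Big).
\]
The matrix $\mathcal J(T)$ is block diagonal, with first block $\mathcal J_0(T)$ and last entry $T=100$.
The map $\xi\mapsto\ip f{\mathcal J(T)\Pi\xi}f$ therefore has trace $c_0^2(\mathcal J_0(T)_{11}+1)<0$.
Since $y_i/\hat\lambda_{k^\ast,i}\to1$, fixing $\varepsilon$ small proves (i).

3) \emph{Late iterations.}
The last coordinate of $q_k-p$ gives $w_{k,f}=\rho(c_f+o(1))+O(k^{-1/2})$, uniformly in $k$.
So $w_{k,f}\ge c\rho$ for $k\ge\Lambda_0\rho^{-2}$, where $\Lambda_0$ is a constant.
The slow vectors affinely span $S$, and $f\notin S$. Hence, by \eqref{allk},
\begin{equation}\label{gap}
E_k\ge c\big(\ip\one{r_k}^2+\rho^2|r_k^S|^2+\rho\ip{\one+f}{r_k}^2\big)\ge c'\rho^2|r_k|^2,
\end{equation}
where $r^S$ is the component of $r$ in $S$.
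For these $k$ we get $F_{k+1}\le(1-c\rho^2)F_k$, and so $F_k\le C\rho^2e^{-c\rho^2k}$.
Now \eqref{jac} gives (ii).

4) \emph{The discrepancy.}
By Lemma \ref{limit}, the third coordinate of $\Theta_k$ converges on bounded time intervals to the solution of $\dot\theta_3=\frac12-\tanh\theta_3$, which is strictly increasing.
Its increment over $\Lambda\le\rho^2k\le\Lambda+1$ is therefore bounded below.
That increment is at most $C\rho^{-1}\sqrt{F_{\lceil\Lambda\rho^{-2}\rceil}}$, and (iii) follows because $F_k$ is nonincreasing.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{global}]
Since $n\rho^{5/4}\asymp n^{7/12}$, condition \eqref{data} holds with probability tending to one.
Let $c$ be the constant in Proposition \ref{spike}(i).
We have $d_{k^\ast}\le Cn\rho^2=Cc_1^3/\rho$, so $P_{k^\ast}\le-c/(2\rho)$ if $c_1$ is small.
By part (ii), there is a constant $\Lambda$ such that $P_k\ge-c/(4\rho)$ for all $k\ge\Lambda\rho^{-2}$.
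Hence $\hat k_{\min}<\Lambda\rho^{-2}$, and part (iii) gives $|q_{\hat k_{\min}}-p|\ge c'\rho$.
As $|p-\lambda/n|=o(\rho)$, it follows from \eqref{loss} that $L_{\hat k_{\min}}\ge c''n\rho^2\asymp n^{1/3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{plateau}]
We fix parameters in the order $\sigma,\varepsilon,\tau,\Lambda,\eta,c_1,\delta$.
Here $\Lambda$ is large and the others are small.
Unless stated otherwise, constants in this proof may depend on $\sigma$ and $\varepsilon$, but not on the later parameters.
Terms $o(\cdot)$ and $O(n^{-a})$ with $0<a<1$ may depend on all of them.

Let $|u-u_0|\le\varepsilon<\sigma$.
We have $z=(\eta\mathbf e_1-u,0,0)+(f+\eta g)/c_0$, which is admissible by Lemma \ref{hook}(iii).
The flow is $\theta(t)=(\vartheta(t),\phi t,\eta t)$.
Property (ii) of that lemma persists for $\zeta=-u$.
So on $[0,T]$ we have $\ip f\theta=-c_0\chi_{-u}\le0$ and $\ip g\theta\le-ct$, and Lemma \ref{limit} applies.
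In the first two steps the data are $y=\lambda$.

1) \emph{Tuning.}
Let $k_i=\lceil(T+i\tau)\rho^{-2}\rceil$ for $i=1,2$.
For $\lfloor T\rho^{-2}\rfloor\le k\le k_2$ we have $\Theta_k=\theta(T)+O(\tau)$.
By \eqref{weights} and \eqref{resid},
\[
w_{k,g}\le e^{-c/\rho},\qquad r_k=\rho\dot\theta(T)-w_{k,f}f+O(\tau\rho),\qquad a_{k,f}=|f|^2(\bar w-w_{k,f})+O(\tau\rho),
\]
where $\bar w=\rho\ip f{\dot\theta(T)}/|f|^2\asymp\rho$.
At the start of this range, $\log w_{k,f}=o(1/\rho)$.
Whenever $|w_{k,f}-\bar w|\ge C\tau\rho$, the logarithm of $w_{k,f}$ moves towards $\log\bar w$ by at least $\tau\rho$.
Each step changes $w_{k,f}$ by $O(\rho^2)$.
Hence $w_{k,f}=\bar w+O(\tau\rho)$ for $k_1\le k\le k_2$.
Writing $\Delta=u-u_0$, we obtain
\[
\frac{r^S_{k_2}}\rho=u_0-\frac{\ip u{u_0}+\phi^2}{|u|^2+\phi^2}\,u+O(\tau)=-\Delta+\frac{\ip u\Delta}{|u|^2+\phi^2}\,u+O(\tau).
\]
For small $\tau$, this continuous function of $u$ has negative inner product with $\Delta$ on the sphere $|\Delta|=\varepsilon$.
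By Brouwer's theorem, some $u$ in the ball gives $r^S_{k_2}=0$. We fix it.

2) \emph{The algorithm comes to rest.}
Let $k\ge k_1$ be such that $w_{k,g}\le n^{-2}$.
For small $c_1$ this includes all $k\in[k_1,k_2]$.
By \eqref{mass}, $\sum_jw_{k,j}a_{k,j}=O(1/n)$.
Since $a_{k,\alpha}=\ip\one{r_k}+O(\rho|r_k^S|)$, it follows that
\begin{equation}\label{slow}
|\ip\one{r_k}|+|a_{k,\alpha}|\le C\big(\rho|r_k^S|+w_{k,f}|a_{k,f}|+1/n\big).
\end{equation}
Therefore $q_{k+1}-q_k=w_{k,f}a_{k,f}(f+O(\rho))+O(\rho^2|r_k^S|+1/n)$.
The same expansion holds for $r_k-r_{k+1}$, because $p/(q_kq_{k+1})=\one+O(\rho)$.
Taking its inner product with $\one+f$ and its component in $S$ gives
\begin{align}
|a_{k+1,f}|&\le(1-cw_{k,f})|a_{k,f}|+C\rho^2|r_k^S|+C/n,\label{P1}\\
|r_{k+1}^S-r_k^S|&\le C_4\big(|a_{k,f}|-|a_{k+1,f}|\big)+C\rho^2|r_k^S|+C/n .\label{P2}
\end{align}
In \eqref{P2} we used \eqref{P1} to bound $w_{k,f}|a_{k,f}|$.

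Sum \eqref{P2} from $k$ to $k_2-1$ and use $r^S_{k_2}=0$.
For small $\tau$, the term $C\tau\max_{k\le s\le k_2}|r_s^S|$ can be absorbed, and we get
\[
|r_k^S|\le C|a_{k,f}|+C/(n\rho^2)\qquad(k_1\le k\le k_2).
\]
On this range $w_{k,f}\asymp\rho$, so \eqref{P1} becomes $|a_{k+1,f}|\le(1-c\rho)|a_{k,f}|+C/n$.
For small $c_1$, this gives $|a_{k_2,f}|\le Ce^{-c\tau/\rho}+C/(n\rho)\le n^{-9/10}$.

Now let $k_2\le k\le\Lambda\rho^{-2}$.
As long as $w_{k,g}\le n^{-2}$, inequality \eqref{P2} shows that $|r_k^S|+C_4|a_{k,f}|$ grows in one step by at most a factor $1+C\rho^2$ and a term $C/n$.
So it remains $O(n^{-4/5})$.
By \eqref{slow} and \eqref{resid}, $a_{k,g}=c_0\eta\rho+o(\rho)$.
Thus $\log w_{k+1,g}\le(-c+2\eta\Lambda)/\rho\le-2\log n$, once $\eta$ and then $c_1$ are small.
By induction, for $k_2\le k\le\Lambda\rho^{-2}$,
\begin{equation}\label{rest}
w_{k,g}\le n^{-2},\qquad a_{k,j}=O(n^{-4/5})\quad(j\ne g),\qquad a_{k,g}=c_0\eta\rho+o(\rho).
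\end{equation}

3) \emph{The divergence increases.}
Let $x^\circ$ be $x_{k_2}$ with the entry $g$ set to zero.
Put $A=H\diag(x^\circ)H^T$ and $D=D_{k_2}=I+O(\rho)$, both for the data $y=\lambda$.
The eigenvalues of $AD$ lie in $[0,1+O(\rho)]$, and they agree with those of $A$ up to factors $1+O(\rho)$.
The range of $A$ is spanned by $\one$, $S$ and $f$, and on it $A\ge c\rho^2$, as in \eqref{gap}.

Let $\psi\in\one^\perp$ have third coordinate $1$, next-to-last coordinate $-u_3/\phi$, and no other nonzero coordinate.
It lies in the range of $A$, and $\ip{\one+f}\psi=0$, $\ip{\one+\rho\alpha}\psi=\pm\sigma\rho$.
So the least positive eigenvalue $\kappa$ of $AD$ satisfies $c\rho^2\le\kappa\le2\sigma^2\rho^2$.
Set $k_3=\lceil1/\kappa\rceil$.
As this $c$ does not depend on $\Lambda$, we can choose $\Lambda$ so that $2k_3\le\Lambda\rho^{-2}$.

Now allow any real $y$ with $|y-\lambda|\le2\delta\sqrt n$.
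By \eqref{aux}, all weights up to iteration $2k_3$ change by factors $1+O(n^{-2/5})$.
For $k_2\le k\le2k_3$, it follows from \eqref{rest} that $x_k=x^\circ+O(n^{-2/5})$ and $x_ka_k=O(n^{-2/5})$.
Hence \eqref{h} reads
\[
h_{k+1}=(I-AD)h_k+O(n^{-1/3}),\qquad h_k=\xi-q_k'+O(\rho).
\]
By \eqref{aux}, some $s\in[k_2,2k_2]$ has $V_s\le Ck_2$.
For $k\in\{k_3,2k_3\}$ we have $s/k=O(\sigma^2)$ and
\[
q_k'=\xi-(I-AD)^{k-s}\big(\xi-H\diag(x^\circ)v_s\big)+o(1).
\]
Use the singular value decomposition of $D^{1/2}H\diag(x^\circ)^{1/2}$ and the bound $\sqrt t\,|1-t|^m\le C/\sqrt m$ on $[0,3/2]$.
They show that the term containing $v_s$ is $O(\sqrt{k_2/k})=O(\sigma)$.
Similarly, $\|(I-AD)^{k-s}-(I-AD)^k\|\le Cs/k$. Thus
\begin{equation}\label{landweber}
\nabla\hat\lambda_k(y)=I-(I-AD)^k+O(\sigma)+o(1),\qquad k\in\{k_3,2k_3\}.
\end{equation}
The constant in $O(\sigma)$ does not depend on $\sigma$ or $\varepsilon$, because Theorem \ref{sens} is uniform in $H$.

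Take traces in \eqref{landweber}.
Each eigenvalue of $AD$ contributes at least $-o(1)$ to $\df_{2k_3}-\df_{k_3}$, and $\kappa$ contributes $e^{-1}-e^{-2}+o(1)$.
For small $\sigma$ and $|y-\lambda|\le\delta\sqrt n$ we conclude that $\df_{2k_3}-\df_{k_3}\ge1/5$, for both \eqref{paukl} and \eqref{pukla}.

4) \emph{The discrepancy barely decreases.}
By convexity, $F_{k_3}-F_{2k_3}\le r_{k_3}\cdot(q_{2k_3}-q_{k_3})$.
Let $r^\circ$ be the value of $r_{k_3}$ at $y=\lambda$.
The Jacobians in \eqref{landweber} are bounded, so with \eqref{rest} we get
\[
|r_{k_3}-r^\circ|+|q_{2k_3}-q_{k_3}|\le C\delta n^{-1/2}.
\]
Again by \eqref{rest},
\[
r^\circ\cdot(q_{2k_3}-q_{k_3})=(H^Tr^\circ)\cdot(x_{2k_3}-x_{k_3})=O(n^{-4/5})\,O(n^{-2/5})=o(1/n).
\]
So $d_{k_3}-d_{2k_3}\le C\delta^2+o(1)<1/5$ for small $\delta$, and $P_{2k_3}>P_{k_3}$.
Finally, $a_{2k_3,g}=c_0\eta\rho+o(\rho)$ holds also for these data, whence $F_{2k_3}\ge c\eta^2\rho^2$.
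\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{first}]
By the central limit theorem, the event $|Y-\lambda|\le\delta\sqrt n$ has probability at least $c$.
On it, Proposition \ref{plateau} gives $\hat k_{\rm first}<2k_3$, and so $F_{\hat k_{\rm first}}\ge c/\log^2n$.
Since $|p-\lambda/n|\le\delta n^{-1/2}$, it follows from \eqref{loss} that $L_{\hat k_{\rm first}}\ge cn/\log^2n$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{barrett} H.~H. Barrett, D.~W. Wilson and B.~M.~W. Tsui (1994). Noise properties of the EM algorithm: I. Theory. \emph{Phys. Med. Biol.} 39.
\bibitem{bz} P.~C. Bellec and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49. arXiv:1811.04121.
\bibitem{bertero} M. Bertero, P. Boccacci, G. Talenti, R. Zanella and L. Zanni (2010). A discrepancy principle for Poisson data. \emph{Inverse Problems} 26.
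\bibitem{berthier} R. Berthier (2023). Incremental learning in diagonal linear networks. \emph{J. Mach. Learn. Res.} 24.
\bibitem{ct} I. Csisz\'ar and G. Tusn\'ady (1984). Information geometry and alternating minimization procedures. \emph{Statist. Decisions}, Suppl. 1.
\bibitem{deledalle} C.-A. Deledalle (2017). Estimation of Kullback-Leibler losses for noisy recovery problems within the exponential family. \emph{Electron. J. Stat.} 11. arXiv:1512.08191.
\bibitem{kneip} A. Kneip (1994). Ordered linear smoothers. \emph{Ann. Statist.} 22.
\bibitem{lw} H. Li and F. Werner (2020). Empirical risk minimization as parameter choice rule for general linear regularization methods. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 56.
\bibitem{lucka} F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette and F. W\"ubbeling (2018). Risk estimators for choosing regularization parameters in ill-posed problems: properties and limitations. \emph{Inverse Probl. Imaging} 12. arXiv:1701.04970.
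\bibitem{mb} P. Massa and F. Benvenuto (2020). Predictive risk estimation for the Expectation Maximization algorithm with Poisson data. arXiv:2011.05965.
\bibitem{pf} S. Pesme and N. Flammarion (2023). Saddle-to-saddle dynamics in diagonal linear networks. \emph{NeurIPS}. arXiv:2304.00488.
\bibitem{stein} C.~M. Stein (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} 9.
\bibitem{tr} R.~J. Tibshirani and S. Rosset (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.} 114. arXiv:1612.09415.
\bibitem{vssk} S. Vansover-Hager, M. Schliserman, O. Schlisselberg and T. Koren (2026). Mirror descent beyond Euclidean stability: an exponential separation in initialization sensitivity. arXiv:2606.11431.
\bibitem{vsk} Y. Vardi, L.~A. Shepp and L. Kaufman (1985). A statistical model for positron emission tomography. \emph{J. Amer. Statist. Assoc.} 80.
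\end{thebibliography}

\end{document}
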